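\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Multi-User MABs with User Dependent Rewards\\ and No Common Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uncoordinated spectrum access as a multi-player bandit problem with $K$ users, $M$ channels and user dependent rewards. The users enter at arbitrary times. They share no clock, no identifiers and no numbering of the channels, and they know only $M$. We give a policy with $O(\log T)$ expected regret, uniformly over the entry times. The part of the bound that depends on the gap $\Delta$ is $O((KM+K^3)\log T/\Delta)$. For small gaps, we show that no policy, even a centralized one, can improve this by more than a constant factor.
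\end{abstract}

\section{Introduction}

Radios that share a band without a controller have to learn which channels suit them while staying out of each other's way. The multi-player multi-armed bandit is a standard model of this task \cite{survey}. Each of $K$ users picks one of $M$ channels in every slot, and users who pick the same channel earn nothing. Most policies require all users to be switched on in the same slot, so that they can follow a common schedule. Independent devices have no reason to start together, and this paper removes the requirement.

When all users have the same mean rewards, late entry has been studied in several works. The dynamic policy of \cite{mc} relies on a global clock and has regret of order $\sqrt T$, up to logarithms. The policy of \cite{fan} handles entries and departures with a similar dependence on $T$. For entries alone, logarithmic regret is obtained in \cite{perchet}. In that setting a newcomer only has to find the best vacant channel. With user dependent rewards, one newcomer can change the optimal channel of every other user.

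For user dependent rewards and a simultaneous start, \cite{got} obtains regret $O(\log^2T)$, and \cite{kaufmann} obtains $O(\log T)$ if the optimal matching is unique. Magesh and Veeravalli \cite{source} prove an $O(\log T)$ bound that allows several optimal matchings. Their users must know the gap $\Delta$ between the best and second best system rewards, and the coefficient of $\log T$ contains a term of order $M^3/\Delta^2$. The best bound in terms of $\Delta$ that we know of is that of BEACON \cite{beacon}, which does not need to know $\Delta$ and has regret $\tilde O(K^2M\log T/\Delta)$. The policy of \cite{hanawal} has a dynamic extension, for users who can also sense channels. In \cite{async}, asynchrony refers to random activation in each slot, which is a different model. To our knowledge, no logarithmic bound is known for users who have different means, observe only their own transmissions and have no common clock.

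We prove such a bound, and we also allow each user to number the channels in its own way. The coefficient of $\log T/\Delta$ is $O(KM+K^3)$. This is never of larger order than $K^2M$, and it is smaller by a factor of order $K$ when $M\ge K^2$. (The lower bound of order $K^2M$ quoted in \cite{beacon} was proved in \cite{kveton} for disjoint paths, not for matchings.) We also determine what staggered entry costs. With $S$ distinct entry times, the coefficient must be of order at least $KM+SK^2$. Our policy attains this when $S$ is of order $K$. When the optimal matchings are unique, it comes within a factor $O(\log K)$ for every $S$.

The policy signals by forced collisions, as introduced in \cite{perchet}, and keeps the same table of estimates at all users, as in \cite{source}. Its learning rule is the combinatorial UCB rule \cite{cucb}, with the batching and differential messages of \cite{beacon}. Its reset mechanism combines musical chairs \cite{mc} with the detect-and-reset principle of self-stabilizing systems \cite{dolev}. The new ingredients are a protocol that builds a common clock and keeps checking it at logarithmic cost, an analysis that shares samples between successive sets of users, and the $SK^2$ lower bound.

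\section{System Model}

There are $M\ge2$ channels and $K\le M$ users. User $j$ enters in an arbitrary deterministic slot, possibly after the horizon $T$, and then stays. Let $\mathcal K_t$ be the set of users present in slot $t$. Slot boundaries are aligned, but a user can only count the slots since its own entry. Each user refers to the channels by a private, arbitrary numbering $1,\dots,M$. All users run the same policy, with independent private randomness and with $M$ as the only input.

The reward arrays $(X_{j,m}(t))_{j,m}\in[0,1]^{K\times M}$ are i.i.d.\ over $t$, with means $\mu_j(m)$. The entries of one array may be arbitrarily dependent. For a user--channel pair $e=(j,m)$ we write $\mu_e=\mu_j(m)$. If user $j$ is alone on its chosen channel $a_{t,j}$, it receives $X_{j,a_{t,j}}(t)$, and otherwise it receives zero.

A user observes its own reward and whether it collided. The second observation follows from the first when collision-free rewards are positive. The policies of \cite{source,kaufmann,beacon} also rely on recognizing collisions.

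A matching for a set $\mathcal K$ of users assigns distinct channels to them. Its value is the sum of the means of its pairs, and $J_1(\mathcal K)$ denotes the largest value. The expected regret is
\[
R(T)=\E\sum_{t=1}^T\Big(J_1(\mathcal K_t)-\sum_{j\in\mathcal K_t}\mu_j(a_{t,j})\,\eta_{t,j}\Big),
\]
where $\eta_{t,j}$ indicates that user $j$ does not collide in slot $t$. Every slot contributes between $0$ and $K$.

Let $S\le K$ be the number of distinct entry times up to $T$. They mark the starts of $S$ \emph{segments}, in each of which the set of users is constant. The \emph{gap} of a matching for $\mathcal K$ is $J_1(\mathcal K)$ minus its value. Let $\Delta$ be the smallest positive gap over the $S$ sets of users, with $\Delta=\infty$ if there is none. The setting of \cite{source} has $S=1$, and the parameter used there is $\Delta/(2M)$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides only absolute constants from here on.

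\section{Algorithm}

The users try to start a \emph{session} in the same slot, and they learn inside the session. A newcomer breaks up the current session, and a new one forms around it. An attempt to form a session can fail without anybody noticing. Sessions therefore contain tests, which become rarer as the session ages.

\subsection{Starting a session}

Set
\[
U=150M^2,\qquad q=\frac1{15M^2},\qquad \rho=\frac1{100MU}.
\]
Outside a session, a user is in one of the four modes below. Modes change at the end of a slot. A user begins with a scatter when it enters, and to \emph{restart} means to begin a new scatter.

\emph{Scatter.} The user picks a uniformly random channel in every slot. The scatter ends with the first collision-free slot after its first $3U$ slots. The channel of that slot becomes the user's \emph{seat}, and the user starts listening.

\emph{Listen.} The user stays on its seat. A listening slot without collision is \emph{quiet}. After each listening slot, the user restarts with probability $\rho$. If it does not restart, it applies two rules. If it has just collided and the $U$ preceding slots were quiet, it answers. If the last $2U$ slots were quiet, it calls with probability $q$.

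\emph{Call.} The user visits its channels $1,\dots,M,M,\dots,1$ in $2M$ slots. In the next slot it starts a session as a \emph{leader}. Its ID is its own number for its seat.

\emph{Answer.} The user stays on its seat and waits for a second collision. If this comes $2(M-m)+1$ slots after the first, for some $m\in[M]$, the user takes ID $m$. It starts a session as a \emph{follower} $m$ slots after the second collision. If the delay is even, or no collision comes within $2M-1$ slots, it restarts.

A call occupying slots $y+1,\dots,y+2M$ hits the caller's channel $m$ in slots $y+m$ and $y+2M+1-m$. A user who answers these two collisions thus starts its session in slot $y+2M+1$, together with the caller.

\subsection{Testing a session}

The slots of a session have \emph{ages} $0,1,2,\dots$, and are grouped into consecutive \emph{steps} of three slots. For $i\ge1$ put
\[
g_i=3\big(i+\lceil e^{i/(16M)}\rceil\big),\qquad p_i=g_1+\dots+g_i.
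\]
The spacings $g_i$ are strictly increasing. Test $i$ occupies the ages $p_i,\dots,p_i+5$, and all other activity is suspended while it runs.
\begin{itemize}
\item At ages $p_i$ and $p_i+1$, every user picks a uniformly random channel.
\item At age $p_i+3$, a leader tosses a fair coin. On heads it picks a uniformly random channel. On tails it stays on its seat, and restarts if it collides.
\item In all other cases, users stay on their seats.
\end{itemize}
The multiples of $3$ and the ages $p_i+1$ are called \emph{tolerated}. A user in a session restarts whenever it collides at an age that is not tolerated.

The remaining steps are of two kinds. In a \emph{signalling step}, a user goes to a prescribed channel in the first slot and to its seat in the other two. Without an instruction it stays on its seat. In a \emph{play step}, it uses one channel for all three slots.

We describe these steps as if all $k$ users present had started the session together, with one leader. A user whose observations are inconsistent with the description restarts.

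\subsection{Agreeing on channel numbers}

A session opens with $2M^2+M^3$ signalling steps. To \emph{scan} means to visit all $M$ channels, one per step.

First, for each $j\in[M]$ in turn, the follower with ID $j$ scans twice, if there is such a follower. The leader is on its seat during the first scan and on its channel $j$ during the second. The follower recognizes the leader's seat as the only channel with a collision in the first scan and none in the second. Every other user learns from the first scan whether this follower exists.

Next, for each $(j,m)\in[M]^2$ in turn, follower $j$ scans once. Meanwhile the leader sits on its channel $m$, and the other followers sit on the leader's seat. If follower $j$ collides away from the leader's seat, it has found the leader's channel $m$. Otherwise that channel is the leader's seat.

All users now know the leader's numbering, the set of IDs and $k$. Any user can then broadcast a bit in $\lceil\log_2(2k)\rceil$ signalling steps. In each step, a fixed rule pairs as many informed users as possible with uninformed ones. An informed user visits its partner's seat if and only if the bit is $1$.

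\subsection{Learning}

In the first slot of a play step, a user who does not collide records its reward. It keeps these samples under its private channel numbers and \emph{never discards them}, even on a restart.

Let $n_e$ be the current number of samples of the pair $e$, and let $\hat\mu_{e,\ell}$ be the mean of the first $4^\ell$. For $\ell\ge0$ define
\[
\theta_{e,\ell}=2^{-\ell}\lfloor2^\ell\hat\mu_{e,\ell}\rfloor,\qquad
z_{e,\ell}=2^\ell(\theta_{e,\ell}-\theta_{e,\ell-1}),
\]
with $\theta_{e,-1}=0$. The integer $z_{e,\ell}$ is sent as a sign and a unary number, using $|z_{e,\ell}|+2$ bits.

Once the channel numbers are agreed, the users broadcast in order of ID. For each of its pairs $e$, a user sends $n_e$ in a self-delimiting binary code, followed by all $z_{e,\ell}$ with $4^\ell\le n_e$.

Play then proceeds in batches. For a batch that begins at age $t$, put $\beta_t=1+\lceil\sqrt{2\log(t+2)}\rceil$ and
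\[
I_e=\theta_{e,\ell}+\beta_t2^{-\ell},\qquad\ell=\lfloor\log_4n_e\rfloor,
\]
with $I_e=1$ if $n_e=0$. All users compute the same matching of maximum total index, using a fixed deterministic assignment algorithm. They play it for $t$ steps, stopping earlier if the count of one of its pairs reaches a value in $\{1,4,16,\dots\}$. Everybody can track the counts. Any new values $z_{e,\ell}$ are broadcast before the next batch.

\begin{algorithm}
\SetAlgoLined
\textbf{Input}: $M$.\\
\textbf{Coordination}: Scatter, listen, and then call or answer.\\
\textbf{Session}, interrupted by tests at ages $p_1,p_2,\dots$:\\
\Indp
Agree on channel numbers.\\
Broadcast the stored counts and estimates.\\
Repeatedly play a batch and broadcast any new estimates.\\
\Indm
\textbf{On a restart}: Keep all samples and return to Coordination.
\caption{Policy of one user}
\end{algorithm}

\section{Regret Analysis}

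\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all reward laws, entry times and private numberings, and all $T\ge2$,
\begin{align*}
R(T)\le{}&C\,\frac{KM+K^3}{\Delta}\log T\\
&+CSK^2M\log(2K)\log T+CSKM^3 .
\end{align*}
If the optimal matching is unique in every segment, then $K^3$ can be replaced by $K^2\min\{K,S\log(2K)\}$.
\end{theorem}

\begin{proof}
Call the system \emph{proper} if all users present are in sessions that began in the same slot, and exactly one of them is a leader.

Suppose that all users present began their sessions in slot $t$. By the rules for calling and answering, slot $t-2M-1$ was quiet for each of them. Their seats are therefore distinct, and only leaders moved between that slot and slot $t$. A follower needs a collision in order to answer, so there is at least one leader. If there is exactly one, every ID is the leader's number for the corresponding seat.

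It follows that a proper session runs as described in Section III. Collisions occur only at tolerated ages, and the leader never collides on tails. Hence a proper system remains proper until the next entry, and each segment contains at most one proper session.

Write $R(T)=R_1+R_2+R_3$. Here $R_1$ comes from slots in which the system is not proper, $R_2$ from tests and signalling in proper sessions, and $R_3$ from play steps in proper sessions.

\medskip
\noindent\textbf{1) Coordination.}
Fix a segment. We may assume that nobody enters later, since this does not change the process within the segment. Let $t_0$ be a stopping time at which some user begins a scatter. The next two claims hold conditionally on any history before $t_0$.

\smallskip
\emph{Claim A. With probability at least $1/2$, the system is proper in slot $t_0+11U$.}

A \emph{window} consists of $U$ consecutive slots of $[t_0,t_0+11U)$. It is \emph{noisy} if somebody scatters in each of its slots. Consider four events.
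\begin{itemize}
\item[$E_1$:] Some user is quiet throughout a noisy window.
\item[$E_2$:] Some user spends a noisy window in one session, with no collision at an age congruent to $2$ modulo $3$.
\item[$E_3$:] Some user scatters and collides in every slot of a window.
\item[$E_4$:] Some listener restarts after a slot of $[t_0,t_0+11U)$.
\end{itemize}
Given the past and the other users' choices, a scattering user hits a specified other user with probability $1/M$. It is alone with probability at least $1/M$, because $K\le M$. For a fixed user and window, each of $E_1,E_2,E_3$ therefore has probability at most $(1-1/M)^{U/3}$. Thus
\begin{align*}
P(E_1\cup E_2\cup E_3)&\le33UMe^{-50M}<0.01,\\
P(E_4)&\le11UM\rho=0.11 .
\end{align*}

Suppose that none of these events occurs. Let $t_1$ be the first slot after $t_0$ in which nobody scatters, so that $t_1>t_0+3U$. Put $t'=\min\{t_1,t_0+8U\}$.

Since $E_1$ fails, nobody decides to call or answer after a slot in $[t_0+U,t')$. Calls and answers last at most $2M$ slots. So in $[t_0+2U,t']$ nobody calls, answers or starts a session. Since $E_2$ fails, every session has ended before slot $t_0+3U$. Since $E_4$ fails, no scatter begins in $(t_0+3U,t']$. Since $E_3$ fails, every scatter ends before slot $t_0+7U$. Hence $t_1\le t_0+7U$, and all users listen in slot $t_1$.

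Their seats are distinct, because each listener took its seat in a collision-free slot and has not moved since. No collision therefore occurs until somebody calls. Since $E_1$ fails, each user has had fewer than $U$ consecutive quiet slots just before $t_1$. The first call thus begins after slot $t_1+U$, when everybody has had $U$ quiet slots.

After $2U$ quiet slots everybody is eligible to call. So the probability of reaching this situation and seeing no call begin by slot $t_1+3U$ is at most $(1-q)^U\le e^{-10}$. The probability that a second user decides to call in the same slot as the first, or in the next $M$ slots, is at most $M(M+1)q\le0.1$. If neither happens, every other user is hit exactly twice and answers. A proper session then begins before slot $t_0+11U$. The failure probabilities sum to less than $1/2$, which proves Claim A.

\smallskip
\emph{Claim B. Let $t_2$ be the first slot from $t_0+11U$ on in which the system is proper or somebody begins a scatter. Then $\E[t_2-t_0]=O(M^3)$.}

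Let $\sigma$ be the first slot from $t_0+11U$ on in which somebody begins a scatter or all users are in sessions. Between $t_0+11U$ and $\sigma$, the expected number of slots with a listener is at most $1/\rho$. In the same period, each user spends at most $3U+M$ slots scattering, in expectation, and at most $2M$ slots calling or answering. Hence $\E[\sigma-t_0]=O(M^3)$.

It remains to treat the case in which all users are in sessions at $\sigma$, but the system is not proper. Let $u$ be a user whose session began last. Its age at $\sigma$ is at most $11U$. Indeed, if $\sigma>t_0+11U$, some session has just begun. If $\sigma=t_0+11U$, the user who scattered at $t_0$ has a session of age at most $11U$. There are two cases.

\emph{(i) The session of some user $v$ began $b\ge1$ slots before that of $u$.} Consider tests $i$ and $i+1$ of $u$. We show that in one of the four slots where all testing users choose at random, the age of $v$ is not tolerated.

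If $3\nmid b$, one of $p_i+b$ and $p_i+1+b$ is congruent to $2$ modulo $3$, and this suffices. If $3\mid b$, the ages $p_i+1+b$ and $p_{i+1}+1+b$ can both be tolerated only if
\[
p_i+b=p_l,\qquad p_{i+1}+b=p_{l'}
\]
for some $l'>l>i$. This would give $g_{i+1}=p_{l'}-p_l\ge g_{l+1}>g_{i+1}$, which is impossible. In the slot just found, $u$ hits $v$ with probability $1/M$, and $v$ restarts.

\emph{(ii) All sessions began together.} There is at least one leader and the system is not proper, so there are at least two. In each test, with probability $1/(4M)$, the first gets tails while the second gets heads and picks the first one's seat. The first then restarts.

In both cases, the probability that $N$ successive tests of $u$ pass without any restart is at most
\[
\big(1-\tfrac1{4M}\big)^{\lfloor N/2\rfloor}\le2e^{-N/(8M)}.
\]
Let $i_0$ be the first test of $u$ that begins at or after $\sigma$. Either $i_0=1$ or $g_{i_0-1}\le11U$, so $g_{i_0+N}=O\big((U+N)e^{N/(16M)}\big)$. Therefore
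\[
\E[t_2-\sigma]\le6+\sum_{N\ge0}2g_{i_0+N}e^{-N/(8M)}=O(MU),
\]
which proves Claim B.

\smallskip
Regard $[t_0,t_2)$ as one attempt. The first attempt begins with the segment, because the entering user scatters. If the system is not proper at $t_2$, another attempt begins there. By the two claims, the expected number of attempts is at most $2$, and each has conditional expected length $O(M^3)$. Summing over segments gives
\begin{equation}\label{eq:R1}
R_1=O(SKM^3).
\end{equation}

\medskip
\noindent\textbf{2) Tests and signalling.}
Whether a reward is recorded in a slot is determined by the past and the current actions, which are independent of the current reward array. The samples of each pair $e$ are therefore i.i.d.\ with mean $\mu_e$, including those recorded when the system is not proper. Extend each sample sequence by independent draws, so that all $\hat\mu_{e,\ell}$ are defined.

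We have $\E|\hat\mu_{e,\ell}-\mu_e|\le2^{-\ell-1}$, and rounding changes $z_{e,\ell}$ by at most $2$. Hence $\E|z_{e,\ell}|\le4$. Up to time $T$, a proper session broadcasts at most
\[
O(KM\log T)+\sum_e\sum_{0\le\ell\le\log_4T}(|z_{e,\ell}|+2)
\]
bits. This has expectation $O(KM\log T)$, and each bit costs regret $O(K\log(2K))$. Agreeing on channel numbers costs $O(KM^3)$. A session has at most $16M\log T$ tests up to time $T$, each costing at most $6K$. Thus
\begin{equation}\label{eq:R2}
R_2=O\big(SK^2M\log(2K)\log T+SKM^3\big).
\end{equation}

\medskip
\noindent\textbf{3) Play steps.}
Let $F_t$ be the event that
\[
|\hat\mu_{e,\ell}-\mu_e|>(\beta_t-1)2^{-\ell}
\]
for some pair $e$ and some $0\le\ell\le t$. Hoeffding's inequality gives $P(F_t)\le2KM(t+2)^{-3}$. Call a batch \emph{bad} if it begins at age $t$ and $F_t$ holds, and \emph{good} otherwise. At most one batch of a session begins at a given age. So bad batches contribute at most
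\[
S\sum_{t\ge1}3tK\,P(F_t)\le3SK^2M .
\]

Consider a good batch that begins at age $t$. Each level $\ell$ takes at least one step to broadcast, so all levels in use satisfy $\ell\le t$. Hence $0\le I_e-\mu_e\le2\beta_t2^{-\ell}$. Before each step of the batch, the current count satisfies $n_e+1\le4^{\ell+1}$. With $\beta=\beta_T$, we obtain
\begin{equation}\label{eq:width}
0\le I_e-\mu_e\le w_e:=\frac{4\beta}{\sqrt{n_e+1}} .
\end{equation}
This also holds when $n_e=0$.

Fix an optimal matching $a^s$ for each segment $s$, and let $a$ be the matching played in a good batch of that segment. View both as edge sets in the user--channel graph. Their symmetric difference splits into alternating cycles and paths, which we call \emph{components}. A path has one end at a channel used only by $a$ and the other at a channel used only by $a^s$. In particular, a component contains at most one channel that $a^s$ does not use.

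Switching one component, in either matching, gives a matching. Hence the loss
\[
L(\gamma)=\sum_{e\in a^s\cap\gamma}\mu_e-\sum_{e\in a\cap\gamma}\mu_e
\]
of a component $\gamma$ is either zero or at least $\Delta$. The losses sum to the gap of $a$. Since $a$ maximizes the total index, $\sum_{a\cap\gamma}I_e\ge\sum_{a^s\cap\gamma}I_e$. Together with \eqref{eq:width}, this gives $L(\gamma)\le\sum_{a\cap\gamma}w_e$.

We now use the reverse amortization argument of \cite{wangchen}, with thresholds that depend on the pair. Suppose that numbers $h_e\in(0,\infty]$, the same for all segments, satisfy
\begin{equation}\label{eq:threshold}
\sum_{e\in a\cap\gamma}h_e\le L(\gamma)\quad\text{whenever }L(\gamma)>0 .
\end{equation}
Each such component has $L(\gamma)\le\sum_{a\cap\gamma}(2w_e-h_e)$. So the gap of $a$ is at most $\sum_{e\in a}2w_e\mathbf 1\{2w_e>h_e\}$.

Every play step of a proper session increases $n_e$ for all $e\in a$, and restarts do not decrease it. Each value of $n_e$ is thus charged at most once over the \emph{whole horizon}. Since
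\[
\sum_{1\le x\le(8\beta/h_e)^2}\frac{8\beta}{\sqrt x}\le\frac{128\beta^2}{h_e}
\]
and a step has three slots,
\begin{equation}\label{eq:R3}
R_3\le384\beta^2\sum_e\frac1{h_e}+3SK^2M .
\end{equation}
It remains to choose the thresholds.

\smallskip
\emph{Thresholds in general.} Let $\mathcal C$ be the set of at most $K$ channels used by $a^S$. For $s<S$, choose $a^s$ among the optimal matchings of segment $s$ so that it shares as many pairs as possible with $a^S$. We claim that $a^s$ uses only channels in $\mathcal C$.

Otherwise, start at a channel outside $\mathcal C$ that $a^s$ uses, and follow edges of $a^s$ and $a^S$ alternately. Every user reached is matched in both, so the path ends at a channel that $a^s$ does not use. Exchange the edges of this path between the two matchings. Both remain matchings for their own user sets, and the sum of their values is unchanged. So both remain optimal. The new $a^s$ shares more pairs with the original $a^S$, a contradiction.

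Set $h_{(j,m)}=\Delta/(2K)$ for $m\in\mathcal C$ and $h_{(j,m)}=\Delta/2$ otherwise. A component contains at most $K$ pairs of $a$, and at most one of them has its channel outside $\mathcal C$. So \eqref{eq:threshold} holds, and
\begin{equation}\label{eq:H1}
\sum_e\frac1{h_e}\le\frac{2KM+2K^3}{\Delta}.
\end{equation}

\emph{Thresholds for unique optimal matchings.} Fix $s$, and write $a^s_i$ for the channel of user $i$ in $a^s$. Form a complete directed graph, without loops, on the users of the segment. Give it the lengths
\[
c(i,j)=\mu_i(a^s_i)-\mu_i(a^s_j).
\]
If $a^s$ leaves channels unused, add a vertex $0$. Let $c(0,j)=0$, and let $c(i,0)$ be the minimum of $\mu_i(a^s_i)-\mu_i(m)$ over the unused channels $m$. The graph has $n$ vertices, with $2\le n\le K+1$.

The length of a simple cycle is the gap of a matching other than $a^s$, so it is at least $\Delta$. Conversely, a component $\gamma$ gives a simple cycle of length at most $L(\gamma)$, which passes through $0$ if $\gamma$ is a path.

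Let $d$ be the shortest-path distance. We reweight the arcs by shortest-path potentials, as in \cite{johnson}, and average over all roots:
\[
r(i,j)=\frac1n\sum_v\big(c(i,j)+d(j,v)-d(i,v)\big).
\]
Every cycle has the same length under $r$ as under $c$. Fix $i$, and denote the summand by $\alpha_v(j)$. It is nonnegative, and $\alpha_i(j)=c(i,j)+d(j,i)\ge\Delta$. For distinct $j,v\ne i$,
\[
\alpha_v(j)+\alpha_j(v)\ge d(j,v)+d(v,j)\ge\Delta .
\]
Hence any set $X$ of $x$ vertices other than $i$ satisfies
\[
\sum_{j\in X}r(i,j)\ge\frac{\Delta}{n}\Big(x+\binom x2\Big).
\]
The $x$th smallest of the numbers $r(i,j)$ is therefore at least $(x+1)\Delta/(2n)$. Summing over $x$ and $i$ gives
\[
\sum_{i\ne j}\frac1{r(i,j)}\le\frac{2n^2\log n}{\Delta}.
\]

Put $h^s_e=r(i,j)/2$ for $e=(i,a^s_j)$ with $j\ne i$. Put $h^s_e=\Delta/2$ if the user of $e$ is present and $a^s$ does not use its channel. Put $h^s_e=\infty$ for all other pairs. Then
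\[
\sum_{e\in a\cap\gamma}h^s_e\le\frac{L(\gamma)}2+\frac\Delta2\le L(\gamma).
\]
So $h_e=\min_sh^s_e$ satisfies \eqref{eq:threshold}, and
\begin{equation}\label{eq:H2}
\sum_e\frac1{h_e}\le\frac{2KM+4S(K+1)^2\log(K+1)}{\Delta}.
\end{equation}

Finally, $\beta^2=O(\log T)$. Adding \eqref{eq:R1}, \eqref{eq:R2} and \eqref{eq:R3}, and using \eqref{eq:H1} or \eqref{eq:H2}, proves the theorem.
\end{proof}

\section{Lower Bound}

In this section the policy may be centralized, and it may know $T$ and the entry times. Call it \emph{uniformly good} if, for every reward law and every $\alpha>0$, the supremum of $R(T)$ over entry times is $o(T^\alpha)$. Our policy is uniformly good by Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $1\le S\le K\le M$, $M\ge2$ and $0<\delta\le1/(8K^2)$. There are a reward law and, for each large $T$, entry times forming at most $S$ segments, with the following properties. Every segment has a unique optimal matching, $\Delta\ge\delta$, and every uniformly good policy satisfies
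\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge c\,\frac{KM+SK^2}{\delta},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
We give one instance for each term. In both, the rewards are constants or members of a family of independent Bernoulli variables. A variable is \emph{observed} in a slot if some user receives it without collision.

\medskip
\noindent\textbf{1) Change of measure.}
We use a standard argument; see \cite{gms}. Let $P'$ differ from the true law $P$ only in the mean of one variable $Y$, which changes from $y$ to $y'\in[1/4,3/4]$. The Bernoulli divergence satisfies
\[
\kl(y,y')\le\frac{(y-y')^2}{y'(1-y')}\le\frac{16}3(y-y')^2.
\]
Fix a segment of length $D\ge\lfloor T/K\rfloor$. Let $N$ count the slots, up to the end of that segment, in which $Y$ is observed. Suppose that $\E N\le2R(T)/\delta$. Suppose also that under $P'$, every slot of the segment in which $Y$ is not observed has regret at least $\delta$.

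Let $A=\{N\le D/2\}$. Uniform goodness and Markov's inequality give $P(A)\to1$ and $P'(A)=o(T^{\alpha-1})$ for every $\alpha>0$. By the chain rule and the data processing inequality,
\[
\E N\cdot\kl(y,y')\ge P(A)\log\frac1{P'(A)}-\log2 .
\]
Consequently
\begin{equation}\label{eq:change}
\liminf_{T\to\infty}\frac{\E N}{\log T}\ge\frac{3}{16(y-y')^2}.
\end{equation}

\medskip
\noindent\textbf{2) The term $KM$.}
A bound of this order is known \cite{combes}, and we include its short proof. All users enter in slot $1$. The rewards are independent Bernoulli variables with $\mu_j(j)=1/2$ and $\mu_j(m)=1/2-\delta$ for $m\ne j$. Each observation of a pair $(j,m)$ with $m\ne j$ adds $\delta$ to the regret.

Raise the mean of one such pair to $1/2+2\delta$. Some matching containing it now has value at least $K/2+\delta$. A slot in which it is not observed has value at most $K/2$. Summing \eqref{eq:change} over these pairs gives
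\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{K(M-1)}{48\delta}.
\]
This proves the theorem for $K\le2$.

\medskip
\noindent\textbf{3) The term $SK^2$.}
Let $K\ge3$, $n=\lfloor K/3\rfloor\ge K/5$ and $S'=\min\{S,n\}\ge S/5$. In this instance, each entry time pushes a row of $n$ users one channel further along a line. The policy must then decide whether they should move once more. As in \cite{kveton}, equal rewards along the row make each decision expensive. There are three kinds of users.
\begin{itemize}
\item \emph{Row user} $i\in[n]$ receives $Y_d$ on channel $i+d$, for each \emph{offset} $0\le d\le n$. The $Y_d$ are independent Bernoulli variables, common to all row users, with means $f(d)=\frac12-\frac\delta2d(d+1)$.
\item \emph{Pusher} $u\in[n]$ receives $1/2$ on channel $u$.
\item \emph{Bidder} $u\in[n]$ receives $1/2$ on channel $2n+u$ and $1/2+(un-1)\delta$ on channel $u$.
\end{itemize}
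All other rewards are zero. Segment $s\in[S']$ begins in slot $1+(s-1)\lfloor T/S'\rfloor$. The row users and bidder $1$ enter with segment $1$. Pusher $s-1$ and bidder $s$ enter with segment $s\ge2$. All other users enter after $T$.

In segment $s$, give channel $m$ the price
\[
\pi(m)=s\delta\max\{n+s-m,0\}.
\]
A user's \emph{surplus} is $\mu_j(m)-\pi(m)$ if it is alone on channel $m$, and zero if it collides. Its \emph{deficit} is its largest possible surplus minus its actual surplus.

Since $n^2\delta\le1/72$, all the channels listed for a user give it surplus above $1/4$. Any other channel, or a collision, therefore gives deficit above $1/4$. For row user $i$ at offset $d$, the surplus is at most
\[
f(d)+s\delta d-s\delta(n+s-i),
\]
with equality for $d\in\{s-1,s\}$. Its deficit is thus zero at these two offsets, and in general it is at least
\begin{equation}\label{eq:deficit}
\tfrac\delta2(d-s)(d-s+1).
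\end{equation}
Bidder $u\le s$ has deficit zero on channel $2n+u$. On channel $u$ its deficit is at least $\delta$, with equality if $u=s$.

Let $a^s$ put each pusher $u<s$ on channel $u$, each bidder $u\le s$ on channel $2n+u$, and every row user at offset $s-1$. All deficits are zero, and every channel of positive price is used. The value of any action profile is the sum of its surpluses plus the prices of the channels used without collision. Hence $a^s$ is optimal. Moreover, the regret of a slot equals the sum of the deficits plus the prices of the channels that nobody uses without collision.

Each nonzero term in this sum is at least $\delta$. If all terms vanish, the pushers and bidders are placed as in $a^s$. The row users then fill channels $s,\dots,n+s-1$ with offsets in $\{s-1,s\}$, which forces every offset to be $s-1$. So every profile other than $a^s$ has regret at least $\delta$.

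Suppose that the largest offset observed in a slot of segment $s$ is $d\ge s$. By the last paragraph and \eqref{eq:deficit}, the regret of that slot is at least $\delta(d-s+1)/2$. At most $d-s+1$ of the variables $Y_s,\dots,Y_n$ are observed in it. Let $N_d$ count the slots up to the end of segment $d$ in which $Y_d$ is observed. Then
\begin{equation}\label{eq:count}
R(T)\ge\frac\delta2\sum_{d=1}^{S'}\E N_d .
\end{equation}

Now consider the matching obtained from $a^s$ by moving bidder $s$ to channel $s$ and every row user to offset $s$. Its gap is $\delta$. Raising the mean of $Y_s$ by $2\delta/n$ increases its value by $2\delta$. It leaves unchanged the value of every profile in which $Y_s$ is not observed. So \eqref{eq:change} applies to $N_s$, and \eqref{eq:count} gives
\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{3S'n^2}{128\,\delta}.
\]
Taking the instance with the larger bound proves the theorem.
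\end{proof}

When $\Delta\le1/(K^2\log(2K))$, the second term of Theorem~\ref{thm:upper} is absorbed by the first. For small gaps and worst-case entry times, the optimal coefficient of $\log T/\Delta$ is therefore $\Theta(KM+K^3)$. The two theorems also separate simultaneous from staggered entry. For $K=M$ and unique optimal matchings, the coefficient is $O(K^2\log K)$ if all users start together, and $\Theta(K^3)$ if they need not.

\section{Conclusion}

Users with different mean rewards can achieve logarithmic regret without a simultaneous start, a common clock, a common channel numbering or knowledge of the gap. For small gaps and arbitrary entry times, the optimal order is $(KM+K^3)\log T/\Delta$. For intermediate $S$, our bounds differ by a factor of at most order $\log K$ when the optimal matchings are unique, and we have not determined the dependence on $S$ when they are not. Our policy also relies on recognizing collisions. Finding the cost of late entry when a zero reward may or may not be a collision is a natural next question.

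\end{document}
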